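\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hD}{\hat D}

\title{\bf Acceleration with Rapidly Changing Preconditioners:\\ Guarantees for Every Smoothing Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive optimizers combine momentum with a scaling matrix that changes at every step. Trifonov, Levin, Chezhegov and Beznosikov proved that their Preconditioned Nesterov method (\textsc{PN}) needs $\mathcal O(\sqrt{L\Gamma/(\mu e)}\log(1/\varepsilon))$ iterations when these matrices lie between $eI$ and $\Gamma I$. Their proof requires the smoothing parameter $\beta_2$ to approach $1$ as the condition number grows. We remove this requirement. Our first method attains the same complexity for an \emph{arbitrary} bounded sequence of diagonal matrices, by adjusting the clipping threshold through one scalar test. Our second method keeps the threshold fixed, builds the matrix from the momentum, and is accelerated for every $\beta_2$. For \textsc{Adam}-type rules we also move the factor $\Gamma/e$ into an additive term that does not depend on $\varepsilon$. Finally, we study \textsc{PN} itself with the \textsc{Adam} rule and any fixed $\beta_2<1$. It is accelerated on quadratics, but on general smooth strongly convex functions it can fail to converge.
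\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x),
\end{align}
where $f$ is $L$-smooth and $\mu$-strongly convex. Momentum \cite{polyak,nesterov} is the classical way to speed up Gradient Descent, and Nesterov's version lowers the dependence on the condition number from $L/\mu$ to $\sqrt{L/\mu}$. In machine learning, momentum usually comes together with a diagonal scaling matrix, as in \textsc{Adam} \cite{adam} and \textsc{NAdam} \cite{nadam}. This matrix is a moving average with a smoothing parameter $\beta_2$.

Trifonov et al.\ \cite{source} analyzed the combination for matrices with entries in $[e,\Gamma]$. Their main result, Theorem~2, gives their method \textsc{PN} the complexity
\begin{align}\label{eq:old}
\mathcal O\Big(\sqrt Q\log\frac1\varepsilon\Big),\qquad Q:=\frac{L\Gamma}{\mu e}.
\end{align}
Its proof uses a hypothesis that the statement does not list:
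\begin{align}\label{eq:slow}
1-\beta_2\le\frac1{2C\sqrt Q},
\end{align}
where $C=\Gamma^2/(2e^2)$ for averages of squares and $C=2\Gamma/e$ for linear averages. This is restrictive. For \textsc{Adam} with the default $\beta_2=0.999$ it reads $(\Gamma/e)^5L/\mu\le10^6$, which fails for every $f$ once $\Gamma/e\ge16$.

\medskip
\noindent\textbf{Our contribution.}
\begin{itemize}
\item We obtain \eqref{eq:old} with no condition on $\beta_2$ and no condition on the update rule. The rate depends on the bounds at each iteration instead of the worst-case ratio $\Gamma/e$ (Theorem~\ref{thm:1}).
\item We obtain \eqref{eq:old} for every $\beta_2$ with constant parameters and a fixed threshold, when the matrix is built from the momentum. Here the bound $\Gamma$ is proved and need not be assumed (Theorem~\ref{thm:2}).
\item For \textsc{Adam}-type rules we lower the coefficient of $\log(1/\varepsilon)$ from $\sqrt Q$ to $\sqrt{L/\mu}$ (Corollaries~\ref{cor:1} and~\ref{cor:2}).
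\item For unmodified \textsc{PN} with the \textsc{Adam} rule, \eqref{eq:slow} can be dropped on quadratics (Theorem~\ref{thm:3}). It cannot be dropped in general: for fixed $\beta_2$, every constant tuning with $\gamma\le e/L$ either fails to converge or needs $\Omega(L/\mu)$ iterations (Theorem~\ref{thm:4}).
\end{itemize}

\section{Related Works}
The closest work is \cite{source}. Earlier variable-metric accelerated methods also restrict the change of the matrix between iterations \cite{bpr}. Recent accelerated adaptive schemes \cite{kovalev,ycx,ycf} come with their own update of the matrix, coupled to the other parameters. Another line of work learns a good fixed diagonal matrix \cite{kunstner,longtails}. In Theorem~\ref{thm:1} the sequence is supplied by the user.

Changing matrices are known to obstruct acceleration. They can slow conjugate gradients down to steepest descent \cite{kl}. Up to a constant factor, a scaled gradient is also a gradient with relative error $(\Gamma-e)/(\Gamma+e)$. In that model the accelerated rate is retained for errors of order $(\mu/L)^{1/4}$ \cite{vtg}, and a fixed positive error excludes it \cite{vg}. Our results avoid this obstruction because the matrix is known to the method or has a specific structure.

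We borrow several ideas. Scaling the accumulated momentum is the order of operations of \textsc{Adam} and \textsc{NAdam}. Time-dependent clipping appears in \textsc{AdaBound} \cite{adabound}, and a second moment computed from the momentum appears in \textsc{AdaMomentum} \cite{adamomentum}. Potentials built from the objective, a kinetic energy and a cross term are used in Hamiltonian descent \cite{maddison} and in the continuous-time study of \textsc{Adam} \cite{bb}. Lemma~\ref{lem:aux} is motivated by the half-quadratic representation of robust losses \cite{geman}. Refuting convergence by a cycle follows \cite{lrp,gtd}, and the use of cyclic shifts and interpolation follows \cite{gtd}. To our knowledge, the test \eqref{eq:test}, Lemma~\ref{lem:aux} and the four theorems are new.

\section{Preliminaries, requirements and notations}
We write $\norm{\cdot}$ for the Euclidean norm. For $A\succ0$ we put $\ev{x,y}_A=\ev{x,Ay}$ and $\norm x_A^2=\ev{x,x}_A$. As in \cite{source}, the letter $e$ denotes the clipping threshold.

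\subsection{Objective function}
\begin{assumption}[$\mu$-strong convexity]\label{as:1}
For some $\mu>0$ and all $x,y$, $f(y)\ge f(x)+\ev{\nabla f(x),y-x}+\frac\mu2\norm{y-x}^2$.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{as:2}
For all $x,y$, $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$.
\end{assumption}
Let $x^*$ solve \eqref{eq:problem} and put $F(x)=f(x)-f(x^*)$. Bounds on $F$ give bounds on the distance, since $\norm{x-x^*}^2\le2F(x)/\mu$. We denote by $\Delta$ any upper bound on $F$ at the starting point $x_0$, for example $\norm{\nabla f(x_0)}^2/(2\mu)$. Complexities are stated for $\varepsilon\le\Delta/2$.

\subsection{Preconditioning}
The two update rules of \cite{source} are the cases $p=1$ and $p=2$ of
\begin{align}\label{eq:rule}
D_k=\big(\beta_2D_{k-1}^p+(1-\beta_2)H_k^p\big)^{1/p},
\end{align}
with diagonal $H_k$. They are followed by the clipping
\begin{align}\label{eq:clip}
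[\hD_k]_{ii}=\max\{e,[D_k]_{ii}\}.
\end{align}
We say that $D_k$ is \emph{driven by} vectors $h_k$ if \eqref{eq:rule} holds with $p\in\{1,2\}$, $H_k=\operatorname{diag}(|h_k|)$ and $D_{-1}=0$. The \textsc{RMSProp}/\textsc{Adam} rule of \cite{source} has $p=2$ and is driven by gradients.

\begin{assumption}\label{as:3}
There is $\Gamma\ge e$ such that $D_k\preceq\Gamma I$ for all $k$.
\end{assumption}

The method \textsc{PN} has parameters $\gamma>0$ and $\xi\ge1$. It starts from $x^0=x_f^0=x_g^0$ and iterates
\begin{align}\label{eq:pn}
x_f^{k+1}=x_g^k-\gamma\hD_k^{-1}\nabla f(x_g^k),\quad
x^{k+1}=x_f^k+\xi(x_f^{k+1}-x_f^k),\quad
x_g^{k+1}=\frac{\xi x_f^{k+1}+x^{k+1}}{\xi+1}.
\end{align}
The bound \eqref{eq:old} corresponds to $\gamma=e/L$ and $\xi=\sqrt Q$.

\section{Algorithms and Theoretical Results}
Both of our methods average the gradients first and scale the average afterwards. Algorithm~\ref{alg:1} accepts any matrices and may raise the threshold. Algorithm~\ref{alg:2} has a fixed threshold and no test.

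\begin{algorithm}[ht]
\caption{\textsc{Preconditioned Nesterov Method with Adaptive Threshold}}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $e>0$, $m_0=0$, $\Gamma_{-1}=e$, $\hD_{-1}=eI$
\FOR{$k=0,1,\dots,K-1$}
\STATE Receive a diagonal matrix $D_k$ and a number $\Gamma_k\ge e$ with $D_k\preceq\Gamma_kI$
\STATE Choose $e_k\in[e,\Gamma_k]$ so that $[\hD_k]_{ii}=\max\{e_k,[D_k]_{ii}\}$ and $\tau_k=\frac12\sqrt{\frac{\mu e_k}{L\Gamma_k}}$ satisfy
\begin{equation}\label{eq:test}
\big(1-\tfrac{\tau_k}3\big)\Gamma_k\norm{m_k}^2_{\hD_k^{-1}}\le\Gamma_{k-1}\norm{m_k}^2_{\hD_{k-1}^{-1}}
\end{equation}
\STATE $y_k=x_k-(1-\tau_k)\gamma_k\hD_k^{-1}m_k$, where $\gamma_k=\tau_k\Gamma_k/\mu$
\STATE $m_{k+1}=(1-\tau_k)m_k+\tau_k\nabla f(y_k)$
\STATE $x_{k+1}=x_k-\gamma_k\hD_k^{-1}m_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Momentum-Driven Preconditioned Nesterov Method}}\label{alg:2}
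\begin{algorithmic}[1]
\REQUIRE $x_0$, $\Gamma\ge e>0$, $\beta_2\in[0,1]$, $m_0=0$, $D_{-1}=0$, $\tau=1/(2\sqrt Q)$, $\gamma=\tau\Gamma/\mu$
\FOR{$k=0,1,\dots,K-1$}
\STATE Compute $\hD_k$ from \eqref{eq:rule} and \eqref{eq:clip} with $H_k=\operatorname{diag}(|m_k|)$
\STATE $y_k=x_k-(1-\tau)\gamma\hD_k^{-1}m_k$
\STATE $m_{k+1}=(1-\tau)m_k+\tau\nabla f(y_k)$
\STATE $x_{k+1}=x_k-\gamma\hD_k^{-1}m_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The test \eqref{eq:test} can always be passed. For $e_k=\Gamma_k$ its left side is at most $\norm{m_k}^2$, and its right side is at least $\norm{m_k}^2$. The intended choice starts from $e_k=e$ and doubles it, capped at $\Gamma_k$, until the test holds. Each trial costs $\mathcal O(d)$ operations and no oracle call. The matrix $D_k$ may depend on everything known before $y_k$ is formed.

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. For every sequence of diagonal matrices $D_k$, Algorithm~\ref{alg:1} satisfies
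\[
F(x_K)\le\frac{16}{15}\exp\Bigg(-\frac1{16}\sum_{k=0}^{K-1}\sqrt{\frac{\mu e_k}{L\Gamma_k}}\Bigg)\Delta .
\]
\end{theorem}

\begin{remark}
Take $\Gamma_k\equiv\Gamma$. The threshold never has to be raised if the matrices \eqref{eq:clip} satisfy $\hD_k\succeq\big(1-\frac1{6\sqrt Q}\big)\hD_{k-1}$. This covers all nondecreasing sequences. It also covers \eqref{eq:rule} with $H_k\succeq0$ and $1-\beta_2\le1/(6\sqrt Q)$, a range that does not involve the constant $C$ of \eqref{eq:slow}.
\end{remark}

\begin{corollary}\label{cor:1}
In the setting of Theorem~\ref{thm:1}, the following numbers of iterations give $F(x_K)\le\varepsilon$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{as:3} holds and $\Gamma_k\le\Gamma$, then $K=\mathcal O(\sqrt Q\log(\Delta/\varepsilon))$, whatever the update rule.
\item[(b)] Let $\beta_2\in[0,1)$, and let $D_k$ be driven by $h_k=\nabla f(x_k)$, or by $h_k=\nabla f(y_{k-1})$ with $h_0=0$. Take $\Gamma_k=\max\{e,\max_i[D_k]_{ii}\}$. Then Assumption~\ref{as:3} holds with $\Gamma=\max\{e,2\sqrt{L\Delta}\}$, and in addition to (a),
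\[
K=\mathcal O\Bigg(\sqrt{\frac L\mu}\log\frac\Delta\varepsilon+\Big(\sqrt Q+\frac1{1-\beta_2}\Big)\log\frac{2\Gamma}e\Bigg).
\]
\end{enumerate}
\end{corollary}

When the momentum drives the matrix, no test is needed.

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold. For every $\beta_2\in[0,1]$, Algorithm~\ref{alg:2} satisfies
\[
F(x_K)\le\frac{16}{15}\exp\Big(-\frac K{25\sqrt Q}\Big)\Delta .
\]
Assumption~\ref{as:3} holds automatically if $\Gamma\ge\max\{e,2\sqrt{\mu\Delta}\}$.
\end{theorem}

\begin{corollary}\label{cor:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and put $\Gamma=\max\{e,2\sqrt{\mu\Delta}\}$. For every $\beta_2\in[0,1]$, Algorithm~\ref{alg:2} with scheduled restarts reaches $F\le\varepsilon$ after
\[
K=\mathcal O\Bigg(\sqrt{\frac L\mu}\log\frac\Delta\varepsilon+\sqrt Q\Bigg)
\]
iterations.
\end{corollary}

The remaining two results concern \textsc{PN} without any modification.

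\begin{theorem}\label{thm:3}
Let $f$ be quadratic, let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold, and let $D_k$ be driven by $\nabla f(x_g^k)$. For every $\beta_2\in[0,1]$, \textsc{PN} with $\gamma=e/L$ and $\xi=\sqrt Q$ satisfies
\[
F(x^K)\le(1+Q)\exp\Big(-\frac K{9\sqrt Q}\Big)\Delta .
\]
\end{theorem}

\begin{theorem}\label{thm:4}
Fix $\Gamma>e>0$, $\beta_2\in[0,1)$ and $p\in\{1,2\}$. There is $M\ge2$, depending only on these numbers, with the following property. Let $L/\mu\ge M$, $0<\gamma\le e/L$ and $\xi\ge1$, and run \textsc{PN} with $D_k$ driven by $\nabla f(x_g^k)$.
\begin{enumerate}
\item[(a)] If $\xi\ge M\sqrt{e/(\gamma L)}$, there are a dimension $d$, a function $f$ and a starting point for which Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold and $x^k$ does not converge to $x^*$.
\item[(b)] Otherwise, for $f(x)=\mu x^2/2$ and $0<x^0\le e/\mu$, we have $x^k\ge x^0/2$ for all $k\le L/(2M\mu)-M$.
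\end{enumerate}
\end{theorem}

The parameters of \cite{source} fall under (a) as soon as $L/\mu\ge M^2$. Hence Theorem~2 of \cite{source} is false if no condition on $\beta_2$ is imposed.

\section{Discussion of the results}
The comparison with \cite{source} has three parts.
\begin{enumerate}
\item \textbf{The smoothing parameter.} The potential in \cite{source} contains $\norm{x^k-x^*}^2_{\hD_k}$. Since $x^*$ is unknown, the matrix has to be controlled in all directions. In our potential the matrix acts only on the known vector $m_k$, so one scalar inequality is enough. For fixed $\beta_2<1$ and $\Gamma>e$, this lowers the $\Omega(L/\mu)$ iterations of Theorem~\ref{thm:4} to $\mathcal O(\sqrt{L/\mu}\log(1/\varepsilon))$.
\item \textbf{The driving vector.} Moving $s$ towards $|h|$ decreases $h^2/s+s$, however fast the move is. Smoothing is therefore harmless when the matrix is driven by the vector that it weights in the potential. For Algorithm~\ref{alg:2} this vector is the momentum. For \textsc{PN} on a quadratic there is a potential in which it is the gradient.
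\item \textbf{The factor $\Gamma/e$.} In Theorem~\ref{thm:1}, a constant fraction of iterations with $\Gamma_k/e_k=\mathcal O(1)$ already gives the rate of the unscaled Nesterov method. In Corollaries~\ref{cor:1}(b) and~\ref{cor:2} the clipped matrix eventually equals $eI$, and the parameters follow it.
\end{enumerate}
These results, like those of \cite{source}, bound the cost of scaling. They do not beat the order $\sqrt{L/\mu}\log(1/\varepsilon)$, which is optimal in high dimension and is attained without scaling \cite{nesterov}. Also, Algorithm~\ref{alg:1} may raise the threshold up to $\Gamma_k$, and such a step is unscaled. Theorems~\ref{thm:2} and~\ref{thm:3} use the matrices \eqref{eq:clip} unchanged.

\section{Conclusion}
The accelerated guarantee \eqref{eq:old} does not require slowly changing matrices. It holds for arbitrary sequences with an adaptive threshold, and for every $\beta_2$ when the momentum drives the matrix. The original method has this robustness on quadratics but not on the whole class. Our study is theoretical and assumes exact gradients. Numerical evaluation and stochastic versions remain to be done.

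\begin{thebibliography}{99}
\bibitem{bb} A.~Barakat and P.~Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.}, 31(1), 2021.
\bibitem{bpr} S.~Bonettini, F.~Porta, and V.~Ruggiero. A variable metric forward-backward method with extrapolation. \emph{SIAM J. Sci. Comput.}, 38(4), 2016.
\bibitem{nadam} T.~Dozat. Incorporating Nesterov momentum into Adam. ICLR Workshop, 2016.
\bibitem{geman} D.~Geman and G.~Reynolds. Constrained restoration and the recovery of discontinuities. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 14(3), 1992.
\bibitem{gtd} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{adam} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.
\bibitem{kl} A.~V. Knyazev and I.~Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. arXiv:math/0605767, 2006.
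\bibitem{kovalev} D.~Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.
\bibitem{kunstner} F.~Kunstner, V.~S. Portella, M.~Schmidt, and N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
\bibitem{lrp} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26(1), 2016.
\bibitem{adabound} L.~Luo, Y.~Xiong, Y.~Liu, and X.~Sun. Adaptive gradient methods with dynamic bound of learning rate. ICLR, 2019.
\bibitem{maddison} C.~J. Maddison, D.~Paulin, Y.~W. Teh, B.~O'Donoghue, and A.~Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5), 1964.
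\bibitem{thg} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\bibitem{source} S.~Trifonov, L.~Levin, S.~Chezhegov, and A.~Beznosikov. Incorporating preconditioning into accelerated approaches: Theoretical guarantees and practical improvement. arXiv:2505.23510, 2025.
\bibitem{longtails} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{vg} A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem{vtg} A.~Vasin, A.~Tyurin, and A.~Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.
\bibitem{adamomentum} Y.~Wang et al. Rethinking Adam: A twofold exponential moving average approach. arXiv:2106.11514, 2021.
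\bibitem{ycf} Y.~Yu, L.~Chen, and M.~Feng. Variance-reduced stochastic Hessian-driven Nesterov acceleration with Adam-style preconditioning. arXiv:2611.11277, 2026.
\bibitem{ycx} Y.~Yu, L.~Chen, and Z.~Xu. Deterministic Adam-inspired methods with accelerated convergence rate. arXiv:2604.08742, 2026.
\end{thebibliography}

\appendix
\section{Supplementary materials}
We need one external result, and only for Theorem~\ref{thm:4}.

\begin{proposition}[Interpolation, {\cite[Theorem 4]{thg}}]\label{prop:int}
Let $0<\mu<L$ and let $(y_k,g_k,f_k)$ be finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. A function satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $f(y_k)=f_k$ and $\nabla f(y_k)=g_k$ exists if and only if, for all $j,k$,
\[
S_{jk}:=f_k-f_j+\ev{g_j,y_j-y_k}-\frac\mu2\norm{y_j-y_k}^2-\frac{\norm{g_j-g_k-\mu(y_j-y_k)}^2}{2(L-\mu)}\ge0 .
\]
\end{proposition}
The same holds for an infinite sequence of triples. Interpolants of its initial segments share their value and gradient at $y_0$ and have $L$-Lipschitz gradients. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly together with its gradients, and the limit interpolates all triples.

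\subsection{Proof for the method with adaptive threshold}
For $W\succ0$ define
\[
\Phi(x,m;W)=F(x)+\tfrac12\norm m_W^2+\tfrac14\ev{m,x^*-x}.
\]

\begin{lemma}[\textbf{Descent lemma}]\label{lem:descent}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, $0<\tau\le\frac12$, and $\frac1\mu I\preceq W\preceq\frac1{4\tau^2L}I$. Then for all $x,m$,
\begin{align}\label{eq:pos}
\Phi(x,m;W)\ge\tfrac{15}{16}\max\big\{F(x),\tfrac12\norm m_W^2\big\}.
\end{align}
Moreover, if $y=x-\tau(1-\tau)Wm$, $m^+=(1-\tau)m+\tau\nabla f(y)$ and $x^+=x-\tau Wm^+$, then
\begin{align}\label{eq:descent}
\Phi(x^+,m^+;W)\le\big(1-\tfrac\tau8\big)\Big[F(x)+\tfrac12\big(1-\tfrac\tau3\big)\norm m_W^2+\tfrac14\ev{m,x^*-x}\Big].
\end{align}
\end{lemma}
\begin{proof}
Write $F=F(x)$, $E=\frac12\norm m_W^2$ and $X=\ev{m,x^*-x}$. Since $\norm{x-x^*}^2_{W^{-1}}\le\mu\norm{x-x^*}^2\le2F$, we have $|X|\le2\sqrt{EF}$. Both $E+F/16$ and $F+E/16$ are at least $\frac12\sqrt{EF}$, which gives \eqref{eq:pos}.

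Put $a=(1-\tau)m$ and $b=\tau\nabla f(y)$. Then $m^+=a+b$, $y=x-\tau Wa$ and $x^+=y-\tau Wb$. Smoothness with $L\tau^2W\preceq I/4$, and then convexity, give
\[
F(x^+)\le F(y)-\tfrac78\norm b_W^2,\qquad F(y)\le F-\ev{a,b}_W .
\]
Convexity also gives $\ev{b,x^*-y}\le-\tau F(y)$. Therefore
\begin{align*}
\ev{m^+,x^*-x^+}&=\ev{a,x^*-x}+\tau\ev{a,a+b}_W+\ev{b,x^*-y}+\tau\norm b_W^2\\
&\le(1-\tau)X-\tau F(y)+\tau\big(\norm a_W^2+\ev{a,b}_W+\norm b_W^2\big).
\end{align*}
We add these estimates and use the bound on $F(y)$ last:
\[
\Phi(x^+,m^+;W)\le\big(1-\tfrac\tau4\big)F+\big(\tfrac12+\tfrac\tau4\big)\norm a_W^2+\tfrac\tau2\ev{a,b}_W-\big(\tfrac38-\tfrac\tau4\big)\norm b_W^2+\tfrac{1-\tau}4X .
\]
Now apply $2\ev{a,b}_W\le\norm a_W^2+\norm b_W^2$. The coefficient of $\norm b_W^2$ becomes $\frac\tau2-\frac38<0$. The terms in $a$ sum to $(1+\tau)(1-\tau)^2E\le(1-\tau)E$. Thus
\[
\Phi(x^+,m^+;W)\le\big(1-\tfrac\tau4\big)F+(1-\tau)\big(E+\tfrac14X\big).
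\]
The right side of \eqref{eq:descent} exceeds this bound by at least
\[
\tau\big(\tfrac18F+\tfrac{13}{24}E+\tfrac7{32}X\big)\ge\tau\big(\tfrac18F+\tfrac12E-\tfrac7{16}\sqrt{EF}\big)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $W_k=\frac{\Gamma_k}\mu\hD_k^{-1}$ and $\Phi_k=\Phi(x_k,m_k;W_{k-1})$, so that $\Phi_0\le\Delta$. Since $e_kI\preceq\hD_k\preceq\Gamma_kI$, the pair $(W_k,\tau_k)$ satisfies the hypotheses of Lemma~\ref{lem:descent}. Iteration $k$ is exactly the step of that lemma. The test \eqref{eq:test} says that $(1-\tau_k/3)\norm{m_k}^2_{W_k}\le\norm{m_k}^2_{W_{k-1}}$. Hence \eqref{eq:descent} gives
\begin{align}\label{eq:contract}
\Phi_{k+1}\le(1-\tau_k/8)\Phi_k .
\end{align}
It remains to iterate this inequality and apply \eqref{eq:pos}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Part (a) follows from $e_k/\Gamma_k\ge e/\Gamma$.

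For (b), we have $\norm{x_k-y_{k-1}}\le\norm{\nabla f(y_{k-1})}/(4L)$, so $\norm{\nabla f(y_{k-1})}\le\frac43\norm{\nabla f(x_k)}$. With $\norm{\nabla f(x_k)}^2\le2LF(x_k)$ and \eqref{eq:pos}, both choices of $h_k$ satisfy $\norm{h_k}^2\le4L\Phi_k$. By \eqref{eq:contract}, $\norm{h_k}\le\Gamma$ for all $k$, and so $\Gamma_k\le\Gamma$. Using \eqref{eq:contract} again, we get $\norm{h_k}\le\Gamma\exp(-k/(32\sqrt Q))$.

Let $k_1=\lceil32\sqrt Q\log(2\Gamma/e)\rceil$ and $k_2=\lceil2\log(2\Gamma/e)/(1-\beta_2)\rceil$. Then $\norm{h_k}\le e/2$ for $k\ge k_1$. For $k\ge k_1+k_2$,
\[
[D_k]_{ii}^p\le\beta_2^{k_2}\Gamma^p+(e/2)^p\le2(e/2)^p\le e^p .
\]
From that moment $e_k=\Gamma_k=e$, and every further term of the sum in Theorem~\ref{thm:1} equals $\sqrt{\mu/L}$.
\end{proof}

\subsection{Proof for the momentum-driven method}
The next lemma replaces condition \eqref{eq:slow}. The parameter $\eta$ in it can be chosen independently of $\beta_2$.

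\begin{lemma}[Auxiliary lemma]\label{lem:aux}
Let $\beta_2\in[0,1]$ and $0<\eta\le\frac12$. Let $D_k$ be driven by $h_k$ and clipped as in \eqref{eq:clip}. Put $\omega=0$ if $\beta_2(1+\eta)\ge1$ and $\omega=1$ otherwise, and define
\[
T_k=\frac\omega{(1+\eta)^2}\operatorname{tr}(\hD_k-eI).
\]
Then $T_k\ge0$, $T_{-1}=0$, and for all $k\ge0$ and $r\in\mathbb R^d$,
\begin{align}\label{eq:aux}
2\ev{h_k,r}_{\hD_k^{-1}}-\norm{h_k}^2_{\hD_k^{-1}}\le(1+\eta)\Big[\norm r^2_{\hD_{k-1}^{-1}}+T_{k-1}-\big(1+\tfrac\eta4\big)T_k\Big].
\end{align}
\end{lemma}
\begin{proof}
Fix a coordinate $i$. Let $s,t,\hat s,\hat t,h$ be the $i$-th entries of $D_{k-1},D_k,\hD_{k-1},\hD_k,h_k$, and put $u=h/\hat t$. We claim that
\begin{align}\label{eq:scalar}
\hat su^2\le(1+\eta)\hat tu^2+\omega\Big[(\hat s-e)-\big(1+\tfrac\eta4\big)(\hat t-e)\Big].
\end{align}
If $\omega=0$, then $t\ge\beta_2s\ge s/(1+\eta)$. Hence $\hat s\le(1+\eta)\hat t$, which gives \eqref{eq:scalar}.

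If $\omega=1$, then \eqref{eq:scalar} is equivalent to
\begin{align}\label{eq:scalar2}
(\hat s-\hat t)(1-u^2)+\eta\hat tu^2\ge\tfrac\eta4(\hat t-e).
\end{align}
The number $t$ lies between $s$ and $|h|$. So $\hat t>\hat s$ implies $|h|\ge t=\hat t$, and $\hat t<\hat s$ implies $|h|\le t\le\hat t$. The first term of \eqref{eq:scalar2} is therefore nonnegative. This proves \eqref{eq:scalar2} when $\hat t=e$ or $|u|\ge\frac12$.

In the remaining case $\hat t=t>e$ and $|h|<t/2$. The rule \eqref{eq:rule} gives
\[
\beta_2(s^p-t^p)=(1-\beta_2)(t^p-|h|^p)>0 .
\]
Since $1-\beta_2>\eta\beta_2$, we get $s^p\ge(1+\eta(1-2^{-p}))t^p$. For both values of $p$ this implies $s\ge(1+\eta/3)t$. The first term of \eqref{eq:scalar2} is then at least $\frac\eta3t\cdot\frac34=\frac\eta4t$, and the claim follows.

Finally, Young's inequality gives $2ur_i\le(1+\eta)r_i^2/\hat s+\hat su^2/(1+\eta)$. We insert \eqref{eq:scalar}, use $\hat tu^2=h^2/\hat t$, and sum over $i$.
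\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Put $W_k=\frac\Gamma\mu\hD_k^{-1}$ and $\Phi_k=\Phi(x_k,m_k;W_{k-1})$. Apply Lemma~\ref{lem:aux} with $h_k=r=m_k$ and $\eta=\tau/3$, and write $T_k'=\frac\Gamma{2\mu}T_k$. Since $1-\eta\le1/(1+\eta)$,
\[
\tfrac12\big(1-\tfrac\tau3\big)\norm{m_k}^2_{W_k}\le\tfrac12\norm{m_k}^2_{W_{k-1}}+T'_{k-1}-\big(1+\tfrac\tau{12}\big)T'_k .
\]
Whenever $D_k\preceq\Gamma I$, Lemma~\ref{lem:descent} applies to iteration $k$. We divide \eqref{eq:descent} by $1-\tau/8$ and use $\Phi_{k+1}\ge0$ to obtain
\begin{align}\label{eq:contract2}
\big(1+\tfrac\tau{12}\big)(\Phi_{k+1}+T'_k)\le\Phi_k+T'_{k-1}.
\end{align}
The rate follows from \eqref{eq:pos} and $\log(1+\tau/12)\ge\tau/(12+\tau)\ge1/(25\sqrt Q)$.

Now let $\Gamma\ge\max\{e,2\sqrt{\mu\Delta}\}$. Suppose that $\norm{m_j}\le\Gamma$ for all $j\le k$, which is true for $k=0$. Then $D_j\preceq\Gamma I$ for $j\le k$, and \eqref{eq:contract2} gives $\Phi_{k+1}\le\Delta$. By \eqref{eq:pos},
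\[
\norm{m_{k+1}}^2\le\mu\norm{m_{k+1}}^2_{W_k}\le\tfrac{32}{15}\mu\Delta\le\Gamma^2 .
\]
Assumption~\ref{as:3} follows by induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
In stage $j=0,1,\dots$, start Algorithm~\ref{alg:2} from the current point with $\Gamma^{(j)}=\max\{e,2^{1-j}\sqrt{\mu\Delta}\}$, and make $\lceil37\sqrt{L\Gamma^{(j)}/(\mu e)}\rceil$ iterations. By Theorem~\ref{thm:2} and induction, stage $j$ starts with $F\le4^{-j}\Delta$. Its length is $\mathcal O(\sqrt{L/\mu}+2^{-j/2}\sqrt Q)$. We sum over $\lceil\log_4(\Delta/\varepsilon)\rceil$ stages.
\end{proof}

\subsection{Proof for \textsc{PN} on quadratics}
\begin{proof}[Proof of Theorem~\ref{thm:3}]
After a translation, $x^*=0$ and $F(x)=\frac12\norm x_A^2$ with $\mu I\preceq A\preceq LI$. Put $\tau=1/\xi$ and $\sigma=\mu/\Gamma$, so that $\tau^2=\gamma\sigma$. Define
\[
r_k=Ax_f^k,\qquad\Psi_k=\norm{r_k}^2_{\hD_{k-1}^{-1}}+\sigma\norm{x^k}_A^2 .
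\]
Fix $k$ and write $g=Ax_g^k$, $u=\hD_k^{-1}g$ and $G=\ev{u,g}$. We have $r_{k+1}=g-\gamma Au$ and $\gamma\norm{Au}^2_{\hD_k^{-1}}\le\norm u_A^2$. Hence
\[
\norm{r_{k+1}}^2_{\hD_k^{-1}}\le G-\gamma\norm u_A^2 .
\]
By \eqref{eq:pn}, $x^{k+1}=w-\frac\gamma\tau u$, where $\tau w=x_g^k-(1-\tau)x_f^k$. Therefore
\[
\sigma\norm{x^{k+1}}_A^2=\sigma\norm w_A^2-2G+2(1-\tau)\ev{u,r_k}+\gamma\norm u_A^2 .
\]
The identity $(1+\tau)x_g^k=x_f^k+\tau x^k$ gives $w=(1-\tau)x^k+\tau x_g^k$. Also $\sigma\norm{x_g^k}_A^2\le\norm g^2/\Gamma\le G$. By convexity, $\sigma\norm w_A^2\le(1-\tau)\sigma\norm{x^k}_A^2+\tau G$. Adding the estimates, we obtain
\[
\Psi_{k+1}\le(1-\tau)\big[\sigma\norm{x^k}_A^2+2\ev{u,r_k}-G\big].
\]
If $\tau=1$, then $\Psi_{k+1}=0$ and we are done. Otherwise apply Lemma~\ref{lem:aux} with $h_k=g$, $r=r_k$ and $\eta=\tau/2$:
\[
\Psi_{k+1}\le(1-\tau)\big(1+\tfrac\tau2\big)\Big[\Psi_k+T_{k-1}-\big(1+\tfrac\tau8\big)T_k\Big].
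\]
Since $\Psi_{k+1}\ge0$ and $(1-\tau)(1+\tau/2)\le1/(1+\tau/8)$, it follows that
\[
\big(1+\tfrac\tau8\big)(\Psi_{k+1}+T_k)\le\Psi_k+T_{k-1}.
\]
To conclude, use $\Psi_K\ge2\sigma F(x^K)$, $\Psi_0\le2(L/e+\sigma)\Delta$ and $\log(1+\tau/8)\ge\tau/9$.
\end{proof}

\subsection{Proof of the failure of \textsc{PN} on general functions}
Put $\beta=\frac{\xi-1}{\xi+1}$, $v_0=0$ and $v_k=x_f^k-x_f^{k-1}$. Then \eqref{eq:pn} becomes
\begin{align}\label{eq:vel}
x_g^k=x_f^k+\beta v_k,\qquad v_{k+1}=\beta v_k-\gamma\hD_k^{-1}\nabla f(x_g^k),\qquad x^k=x_f^k+(\xi-1)v_k .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:4}(a)]
We prescribe the gradients, compute the resulting trajectory, and obtain $f$ from Proposition~\ref{prop:int}. All constants depend only on $e,\Gamma,\beta_2,p$. Integrals without limits are over $[0,2\pi]$.

\emph{Step 1: a continuous model.} Fix $a\in(e,\Gamma)$ and put
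\[
\phi(s)=\frac s{\max\{e,|s|\}},\qquad G_\alpha(t)=a\cos t+\alpha\sin3t .
\]
Call $w$ antiperiodic if $w(t+\pi)=-w(t)$. For such $w$, the function $(Jw)(t)=\frac12\int_{t-\pi}^tw$ is its antiperiodic primitive. Define
\[
Y_\alpha=-J^2\phi(G_\alpha),\qquad R_\alpha(s)=\int Y_\alpha(t)G_\alpha(t+s)\,dt .
\]
Two integrations by parts give $R_0(s)=b\cos s$ with $b=a\int\phi(a\cos t)\cos t\,dt>0$. They also give
\[
R_\alpha'(0)=-\int\phi(G_\alpha(t))\Big(a\sin t-\frac\alpha3\cos3t\Big)dt .
\]
Let $b_3=\int\phi(a\cos t)\cos3t\,dt$ and $t_0=\arccos(e/a)$. Since $\sin t\sin3t=(\sin^3t\cos t)'$, another integration by parts shows that
\[
3b_3=\int a\,\phi'(a\cos t)\sin t\sin3t\,dt=\frac{2a}e\int_{t_0}^{\pi-t_0}\sin t\sin3t\,dt=-4\sin^3t_0\ne0 .
\]
The function $\phi$ is Lipschitz and piecewise smooth, so we may differentiate under the integral. The derivative of $\alpha\mapsto R'_\alpha(0)$ at zero equals $-3b_3+b_3/3\ne0$, and $R_0'(0)=0$. We can therefore fix $\alpha_0\in(0,\Gamma-a)$ such that
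\begin{align}\label{eq:signs}
R'_{\alpha_0}(0)\,R'_{-\alpha_0}(0)<0,\qquad\sup_s|R_\alpha''(s)+b\cos s|\le b/8\quad\text{for }|\alpha|\le\alpha_0 .
\end{align}

\emph{Step 2: a scalar periodic trajectory.} Let $N$ be even, $\delta=2\pi/N$, $\rho=\Gamma/e$ and $|\alpha|\le\alpha_0$. For $j\in\mathbb Z$ define
\begin{gather*}
g_j=G_\alpha(j\delta),\qquad z_j=\Big((1-\beta_2)\sum_{l\ge0}\beta_2^l|g_{j-l}|^p\Big)^{1/p},\qquad u_j=\frac{g_j}{\max\{e,z_j\}},\\
\bar v_j=-\frac\gamma{1+\beta^{N/2}}\sum_{l=1}^{N/2}\beta^{l-1}u_{j-l},\qquad\bar x_j=\frac12\sum_{l=0}^{N/2-1}\bar v_{j-l},\qquad y_j=\bar x_j+\beta\bar v_j .
\end{gather*}
A shift of $j$ by $N/2$ preserves $z_j$ and changes the sign of the other sequences. Hence $\bar v_{j+1}=\beta\bar v_j-\gamma u_j$ and $\bar x_j-\bar x_{j-1}=\bar v_j$. These sequences thus solve \eqref{eq:rule}, \eqref{eq:clip} and \eqref{eq:vel}, with query points $y_j$ and gradients $g_j$. Moreover, $|u_j|\le\rho$ and $|\bar v_j|\le\gamma\rho N/2$.

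Let $N\to\infty$ and $N/\xi\to0$, so that $\beta^N\to1$. Minkowski's inequality gives $z_j=|g_j|+\mathcal O(\delta)$, and so $u_j=\phi(g_j)+\mathcal O(\delta)$. After rescaling, the sums defining $\bar v_j$ and $\bar x_j$ are Riemann sums for $J$. Therefore $\frac{\delta^2}\gamma y_j-Y_\alpha(j\delta)\to0$ uniformly in $j$ and $\alpha$. Consider
\[
R(s)=\frac{\delta^3}\gamma\sum_{i=1}^Ny_iG_\alpha(i\delta+s).
\]
This is a trigonometric polynomial of degree at most $3$. Its coefficients are continuous in $\alpha$, do not depend on $\gamma$, and converge to those of $R_\alpha$ uniformly in $\alpha$.

Take $N$ large and $N/\xi$ small. By \eqref{eq:signs} and the intermediate value theorem, some $\alpha$ gives $R'(0)=0$ and $\sup_s|R''(s)+b\cos s|\le b/4$. Fix this $\alpha$. Since $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$,
\begin{align}\label{eq:peak}
R(0)-R(s)\ge b(1-\cos s)-\frac b8s^2\ge\frac b{16}s^2\qquad(|s|\le\pi).
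\end{align}

\emph{Step 3: interpolation of the cycle.} Use $N$ coordinates that carry all shifts of this trajectory:
\[
\mathbf y_k=(y_{k+i})_{i=1}^N,\qquad\mathbf g_k=(g_{k+i})_{i=1}^N,\qquad f_k=0 .
\]
Given $j$ and $k$, let $s\in[-\pi,\pi]$ equal $(j-k)\delta$ modulo $2\pi$. By \eqref{eq:peak},
\[
\ev{\mathbf g_j,\mathbf y_j-\mathbf y_k}=\frac\gamma{\delta^3}\big(R(0)-R(s)\big)\ge\frac{b\gamma s^2}{16\delta^3}.
\]
The function $G_\alpha$ is Lipschitz, and $|y_{i+1}-y_i|\le3\gamma\rho N/2$. So for some constant $c$ we have $\norm{\mathbf g_j-\mathbf g_k}^2\le cs^2/\delta$ and $\norm{\mathbf y_j-\mathbf y_k}^2\le c\gamma^2s^2/\delta^5$. Since $L\ge2\mu$, the two subtracted terms in $S_{jk}$ sum to at most $\frac2L\norm{\mathbf g_j-\mathbf g_k}^2+2\mu\norm{\mathbf y_j-\mathbf y_k}^2$. Thus all $S_{jk}$ are nonnegative if
\begin{align}\label{eq:scales}
\frac{\delta^2}{\gamma L}+\frac{\gamma\mu}{\delta^2}\le\frac b{32c}.
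\end{align}
Choose an even $N$ between $N_0\sqrt{e/(\gamma L)}$ and twice this number, where $N_0\ge2$. Then $N\ge N_0$ and $N/\xi\le2N_0/M$. The left side of \eqref{eq:scales} is $\mathcal O(N_0^{-2}+N_0^2/M)$. Taking first $N_0$ and then $M$ large ensures \eqref{eq:scales}, as well as the requirements on $N$ and $N/\xi$ in Steps 2 and 4.

\emph{Step 4: reaching the cycle from rest.} Coordinate $i$ starts with zero velocity and a zero entry of $D_{-1}$. We steer these two numbers to $(\bar v_i,z_{i-1})$. Prescribe a constant gradient $t\in[-e,e]$ for $n_1=\lceil4\rho\rceil N$ steps. The entry of $D$ stays at most $e$; call its final value $\zeta(t)$. Then prescribe for $N$ steps the constant gradient $q(t)\ge0$ defined by
\[
\beta_2^N\zeta(t)^p+(1-\beta_2^N)q(t)^p=z_{i-1}^p .
\]
Since $|g_j|=a$ when $j$ is a multiple of $N/2$, we have $(1-\beta_2)\beta_2^{N/2}a^p\le z_{i-1}^p\le(a+\alpha_0)^p$. So for large $N$ the number $q(t)$ exists, is at most $\Gamma$, and is continuous in $t$. After $n=n_1+N$ steps the entry of $D$ equals $z_{i-1}$.

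The velocity at that moment is continuous in $t$. The second phase contributes at most $\gamma\rho N$ to it in absolute value. For small $N/\xi$ we have $\beta^n\ge\frac12$. Then the first phase contributes at least $\gamma n_1/2\ge2\gamma\rho N$ for $t=-e$, and the opposite amount for $t=e$. Since $|\bar v_i|\le\gamma\rho N/2$, some $t$ gives exactly $\bar v_i$.

With prescribed gradients, \eqref{eq:vel} is invariant under translations. We choose the starting point so that the position after $n$ steps is $\bar x_i$. From step $n$ on we prescribe $\mathbf g_0,\mathbf g_1,\dots$, and the query points are $\mathbf y_0,\mathbf y_1,\dots$. Assign the function value $0$ to the first $n$ points as well. The trajectory has finitely many distinct triples. Hence for some $B\ge0$ we have $S_{jk}\ge-B$ for all $j,k$, and $S_{jk}\ge0$ for $j,k\ge n$.

\emph{Step 5: interpolation of the first $n$ points.} Take $\lambda\in(\mu,L)$ and run \eqref{eq:vel} on $\lambda w^2/2$ with $\hD_k=e$. Let $w_k$ be the query points and put $\chi=1-\gamma\lambda/e\in(0,1)$. The characteristic polynomial $z^2-(1+\beta)\chi z+\beta\chi$ has both roots in the open unit disc, so $w_k\to0$. For a small $w_0\ne0$ we have $|\lambda w_k|\le e$ for all $k$. This is then a true run of \textsc{PN} with the gradient-driven rule.

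The ratio $w_k/w_0$ is a polynomial in $\lambda$ of degree exactly $k$. Avoiding countably many values of $\lambda$, we may assume that the $w_k$ are distinct and nonzero. For the triples $(w_k,\lambda w_k,\lambda w_k^2/2)$,
\[
S_{jk}=\frac{(\lambda-\mu)(L-\lambda)}{2(L-\mu)}(w_j-w_k)^2\ge0 .
\]
Since $w_k\to0$, these numbers are at least some $c'>0$ over all pairs $j\ne k$ with $\min\{j,k\}<n$.

Append $\lceil B/c'\rceil$ copies of this coordinate to the trajectory of Step 4, and add the function values. The quantity $S_{jk}$ is additive over blocks of coordinates, so now $S_{jk}\ge0$ for all $j,k$. Proposition~\ref{prop:int} gives a function $f$ that satisfies Assumptions~\ref{as:1} and~\ref{as:2} and has the prescribed gradients. By induction, \textsc{PN} on $f$ follows the constructed trajectory. All gradient entries along it are at most $\Gamma$ in absolute value, so Assumption~\ref{as:3} holds.

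Finally, $\norm{\nabla f(x_g^k)}\ge\norm{\mathbf g_0}>0$ for $k\ge n$. If $x^k$ converged to $x^*$, then so would $x_f^{k+1}=(1-1/\xi)x_f^k+x^{k+1}/\xi$, and hence $x_g^k$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}(b)]
Here $\gamma\xi/e\le M/L$ and $\gamma\xi^2/e\le M^2/L$. Suppose that $0\le x_g^j\le x^0$ for all $j<k$. Then $\hD_j=e$ for these $j$. Since $1/(1-\beta)\le\xi$, \eqref{eq:vel} gives $0\le-v_j\le(\gamma\mu\xi/e)x^0$ for $j\le k$. Consequently both $x_g^k$ and $x^k$ lie between $\big(1-(kM+M^2)\mu/L\big)x^0$ and $x^0$. The lower end is at least $x^0/2$ for $k\le L/(2M\mu)-M$, which closes the induction.
\end{proof}

\end{document}
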